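# Replacement without a forecast in the latent state hazard model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent state hazard model, the failure rate of a machine is the sum of accumulated wear and a transient term, both driven by external covariates such as the weather. We ask how much an operator loses by deciding when to replace the machine without knowing anything about future covariates. Let a preventive replacement cost a fraction $\rho$ of a failure, and let either event renew the machine. We construct a policy whose expected cost, on every covariate path, is at most $1/\{1-(1-\rho)^{1/\rho}\}<1.582$ times that of the best policy that knows the whole path. This constant is optimal for every $\rho\in(0,1)$, even for stationary covariates with a known law and a perfect forecast of any fixed length. In contrast, the best threshold on the latent state can lose a factor $1/\rho$, as much as doing no maintenance. The guarantee extends to all hazards that increase with age.

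## 1. Introduction

The value of servicing a wind turbine today depends on weather that has not yet happened. If a storm is coming, a fresh component will soon be worn again, and it may be better to wait. If a long calm is coming, the wear already present will threaten the turbine for weeks, and it may be better to act now.

Moghaddass and Rudin (2015) proposed a hazard model for this setting with two terms: a latent state $\mu$, which accumulates wear, and a transient term $g$. The model deliberately makes no distributional assumption about the covariates. They recommend acting when the latent state crosses a threshold, and suggest in their Section 5.4 that the threshold be chosen from the costs of failure and nonfailure replacements.

Without a model for the covariates, however, there is no dynamic program to solve, and it is unclear what any decision rule can promise. We therefore ask: *how close can an operator who tracks the latent state come to one who knows all future weather?* Write $\rho\in(0,1)$ for the cost of a preventive replacement relative to a failure, and set

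$$R=R(\rho)=\frac{1}{1-(1-\rho)^{1/\rho}}. \tag{1}$$

The answer has four parts.

1. *A guarantee on every path.* An explicit randomized policy costs at most $R$ times the optimum with perfect foresight. A perfect forecast therefore saves at most a fraction $(1-\rho)^{1/\rho}<1/e$ of the cost.
2. *Optimality.* No policy achieves a smaller constant. Knowing the law of the covariates, or seeing a fixed number of days ahead, does not help in the worst case.
3. *The role of the transient term.* The policy computes its replacement probabilities from the latent term alone. The guarantee holds even after the unavoidable cost of transient failures is subtracted from both sides.
4. *The role of thresholds.* A threshold on the latent state can lose a factor $1/\rho$. A threshold on its running sum loses at most $2-\rho$, which is optimal among deterministic policies.

Section 2 reviews earlier work and Section 3 sets up the decision problem. Section 4 gives the policy and the two main theorems, and Section 5 compares it with simpler rules. The proofs are in the appendices.

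## 2. Related work

Three lines of work bear on the question.

The first is optimal replacement under a specified stochastic model, which goes back to Barlow and Hunter (1960). Aven and Bergman (1986) treat a general setting in which monotonicity leads to control-limit rules. Makis and Jardine (1991) and Banjevic et al. (2001) compute such rules for proportional hazards with Markov covariates. Moradi et al. (2026) compare a learning policy with an oracle that knows the degradation parameters. All of these rely on a probability law for the future. We assume none, and our benchmark knows the realized covariate path, as in a prophet inequality (Krengel and Sucheston, 1977).

The second is competitive analysis of rent-or-buy decisions. For ski rental with integer price $B$, the optimal randomized ratio is $R(1/B)$ (see Karlin et al., 1994). That problem involves one purchase and no failures. El-Yaniv and Karp (1997) study repeated online replacement with observed running costs, again without failures.

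The third and closest is the TCP acknowledgment problem. Packets arrive, each waiting packet costs one unit per unit time, and an acknowledgment clears all of them at a fixed price. Reading packets as wear, this is our problem in the case where a failure leaves the wear in place. It is also the limit $\rho\to0$ with wear of order $\rho$. The optimal deterministic ratio is $2$ (Dooly, Goldman and Scott, 2001). The optimal randomized ratio is $e/(e-1)$, with the lower bound due to Seiden (2000) and the algorithm to Karlin, Kenyon and Randall (2003). Buchbinder, Jain and Naor (2007) gave a primal–dual proof. Recent extensions treat general delay costs (Bhore, Pawłowski and Umboh, 2026), tail constraints (Basiak et al., 2026) and regret (Harada, Kawase and Sumita, 2026). In these models, waiting never clears the queue.

We borrow three ideas from this literature: the exponential update of the primal–dual method, the balancing of waiting and service costs, and hard instances made of memoryless episodes on separated scales.

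The new difficulty is that a failure is both a penalty and a renewal. It strikes the operator and the benchmark at different random times, so the cost of a schedule is no longer a sum over waiting packets. We handle this with random phases that end independently of the machine's age, yet only when the machine is being renewed anyway. To our knowledge, the optimal ratio with renewing failures was not known for any $\rho\in(0,1)$.

## 3. The replacement model

Time is divided into periods $t=1,2,\ldots$, which we call days. We use the following notation.

- $a$: the *vintage* of the unit in service, that is, the day of its last renewal. Initially $a=0$.
- $\mathbf x(t)$: the covariates on day $t$.
- $\mu(a,t)$: the latent hazard on day $t$ of a unit of vintage $a<t$. We put $\mu(t,t)=0$.
- $g_t\ge0$: the transient hazard on day $t$.
- $H$: the horizon, which the operator need not know.

In the latent state hazard model with constant baselines,

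$$\mu(a,t)=\sum_{b=a+1}^t f_b,\qquad f_b=e^{\beta_0+\boldsymbol\beta^\top\mathbf x(b)},\qquad g_t=e^{\alpha_0+\boldsymbol\alpha^\top\mathbf x(t)}. \tag{2}$$

Our guarantees need only that an older unit is never safer than a younger one on the same day:

$$\ell(b,t):=\mu(b-1,t)-\mu(b,t)\ge0,\qquad 1\le b\le t. \tag{3}$$

Thus $\mu(a,t)=\sum_{b=a+1}^t\ell(b,t)$, and in model (2) we have $\ell(b,t)=f_b$. Condition (3) also allows a nondecreasing baseline inside the latent term. It covers the Cox model $\mu(a,t)=\lambda_0(t-a)e^{\boldsymbol\alpha^\top\mathbf x(t)}$ with nondecreasing $\lambda_0$ as well.

An *environment* is any pair $(\mu,g)$ satisfying (3). The covariates are external, so the environment is not affected by failures or maintenance. Results for a fixed environment extend to a random one by conditioning.

### 3.1. Costs and decisions

Day $t$ has three stages.

- **(D1)** The operator observes $\mu(\cdot,t)$ and $g_t$, and may replace the unit at cost $\rho$.
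- **(D2)** If the unit was not replaced, it fails with probability $1-e^{-\mu(a,t)}$ and is renewed at cost $1$.
- **(D3)** The unit then in service fails with probability $1-e^{-g_t}$ and is renewed at cost $1$.

Any renewal on day $t$ sets the vintage to $t$. A unit that is left alone survives the day with probability $e^{-\mu-g}$, in agreement with the discrete-time likelihood of Moghaddass and Rudin. One may instead suppose that a stopped turbine stays off for the rest of the day and so escapes (D3). That is the same model with $(\mu+g,0)$ in place of $(\mu,g)$, so our guarantees cover it too.

Stage (D3) has the same expected cost under every policy. We call the expected cost of stages (D1) and (D2) over days $1,\ldots,H$ the *avoidable cost* and denote it by $J_H(\pi)$. Let $J_H^*$ be its minimum over policies that know $H$ and the whole environment, but not the outcomes of future failure trials.

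A policy is *online* if it uses only the observations so far and its own randomization. It has *ratio* $C$ if $J_H(\pi)\le CJ_H^*$ for every environment and every $H$. For $C\ge1$, this implies the same inequality for total costs.

## 4. The phase policy and its properties

### 4.1. The policy

The policy runs in phases. Within a phase it maintains a probability vector $w$, which is the distribution of the vintage over all histories in which the phase is still running. This vector depends only on the environment and on the day the phase began.

**Algorithm 1 (phase policy).** A phase begins at the end of a day $c$, with a unit of vintage $c$ and $w(c)=1$. The first phase has $c=0$. On each day $t>c$, do the following.

1. Append $w(t)=0$ and save a copy $w^-$ of $w$. For $b=c+1,\ldots,t$ in turn, compute
$$q=\sum_{a<b}w(a),\qquad m(b,t)=\min\Big\{\ell(b,t),\ \rho\log\frac R{R-q}\Big\},\qquad q'=R-(R-q)e^{m(b,t)/\rho},$$
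and put $k_b=q'/q$, with $k_b=0$ if $q=0$. Before moving to the next $b$, multiply $w(a)$ by $k_b$ for $a<b$ and by $e^{m(b,t)}$ for $b\le a<t$, and reset $w(t)=1-\sum_{a<t}w(a)$.

2. If the unit has vintage $a$, keep it with probability $P(a)=\prod_{b=a+1}^tk_b$. Otherwise replace it.

3. Put
$$M=\sum_{b=c+1}^t m(b,t),\qquad r=1-\sum_{a<t}w^-(a)P(a)e^{-\mu(a,t)}.$$
If the unit was renewed in (D1) or (D2), end the phase with probability $(1-e^{-M})/r$. If it was renewed in (D3), end the phase with certainty. When a phase ends, begin a new one with $c=t$.

Appendix A shows that all the probabilities above lie in $[0,1]$. The transient hazard does not appear in the formulas, but step 3 needs the stage at which a failure occurred. If this is not recorded, it can be drawn from its conditional distribution, and that is the only use of $g_t$.

The number $m(b,t)$ is the part of the hazard $\ell(b,t)$ that the phase takes into account. These numbers are large enough to pay for the policy, which spends at most $R$ per completed phase on average. They are also small enough that no policy, whatever it knows about the environment, can spend less than $1$ per completed phase.

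### 4.2. The guarantee

**Theorem 1.** *For every $\rho\in(0,1)$, every environment and every horizon $H$, the phase policy $\pi$ satisfies*
$$J_H(\pi)\le R(\rho)\,J_H^*.$$

The proof is in Appendix A. There is no additive term. The bound can be summed over the turbines of a farm, whatever the dependence between their covariates. It also shows that the phase policy is within a factor $R$ of the optimal policy under any stochastic model of the weather.

### 4.3. Optimality of the constant

**Theorem 2.** *Let $\rho\in(0,1)$, $\varepsilon>0$ and an integer $D\ge0$ be given. There is an instance of model (2), with one stationary ergodic covariate taking finitely many values, with the following property. Every policy $\pi$ that knows the law of the covariate, and on day $t$ sees its values up to day $t+D$, satisfies*
$$\liminf_{H\to\infty}\frac{\mathbb E J_H(\pi)}{\mathbb E J_H^*}\ge R(\rho)-\varepsilon.$$
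*The same holds for total costs.*

The proof is in Appendix B. Together, the two theorems show that $R(\rho)$ is the exact worst-case value of foresight. It is the same for the parametric model (2) as for the whole class (3).

## 5. Comparison with simpler rules

### 5.1. Thresholds on the latent state

A *threshold rule* replaces the unit whenever $\mu(a,t)\ge\gamma$, or whenever $\mu(a,t)+g_t\ge\gamma$.

**Proposition 1.** *Never replacing has ratio $1/\rho$. For every $n\ge1$ and $\varepsilon>0$, there are wear increments $f_t\ge0$ and a horizon $H$ such that, with $g=0$, we have $J_H^*\le(\rho+\varepsilon)n$ while every threshold rule costs at least $(1-\varepsilon)n$.*

So even a threshold chosen in hindsight has no better guarantee than running to failure. The level of the latent state does not tell the operator how long that level has persisted.

### 5.2. Thresholds on the accumulated latent state

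Let $\hat\mu$ be an estimate of $\mu$. The *cumulative rule* replaces a unit of vintage $a$ on the first day $t$ for which

$$\sum_{u=a+1}^t\hat\mu(a,u)>-\log(1-\rho).$$

**Proposition 2.** *If $\mu/\kappa\le\hat\mu\le\kappa\mu$ for some $\kappa\ge1$, the cumulative rule has ratio $\kappa+\kappa^2(1-\rho)$. In particular, it has ratio $2-\rho$ when $\hat\mu=\mu$. No deterministic online policy has a ratio below $2-\rho$.*

In model (2) with covariates scaled to $[0,1]$, one may take $\kappa=\exp(|\hat\beta_0-\beta_0|+\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1)$. The rule needs neither $g$ nor the causes of failures. Both propositions are proved in Appendix C.

**Table 1.** Worst-case cost relative to perfect foresight.

| Rule | $\rho=1/2$ | $\rho=1/5$ | $\rho=1/10$ | $\rho\to0$ |
|---|---|---|---|---|
| Run to failure | 2 | 5 | 10 | $\infty$ |
| Best threshold on $\mu$ | $\ge2$ | $\ge5$ | $\ge10$ | $\infty$ |
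| Cumulative rule | 1.5 | 1.8 | 1.9 | 2 |
| Phase policy (optimal) | 1.333 | 1.487 | 1.535 | 1.582 |

## 6. Concluding remarks

Tracking wear is enough to make near-optimal replacement decisions with no model of the weather, and the worst-case loss is exactly $R(\rho)$. This supports basing maintenance on the latent state, although a fixed threshold is not a safe way to use it.

The results have limits. Theorem 1 treats the latent hazard as known, and we have bounded the effect of estimation error only for the cumulative rule. Covariates that respond to maintenance are excluded. Replacements take effect on the day they are ordered, so the lead-time loss used by Moghaddass and Rudin for warnings is not covered. Lead times, and crew costs shared between turbines, are natural next questions.

## Appendix A: Proof of Theorem 1

We first remove the transient term. The set of days with a failure in (D3) is independent of all other randomness. Condition on this set, and cut time after each such day. In each piece, every policy starts with a new unit and the phase policy starts a new phase. It is enough to prove the inequality on each piece, so we assume $g=0$.

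We write $m_c(b,t)$ when the starting day of the phase matters, with $m_c(b,t)=0$ for $b\le c$. By (1),

$$\rho\log\frac R{R-1}=-\log(1-\rho). \tag{4}$$

**Lemma 1.** *Consider one update $(b,t)$ in step 1, applied to a probability vector $w$. Write $m=m(b,t)$ and $\ell=\ell(b,t)$. Then $0\le q'\le q$, and $q'>0$ implies $m=\ell$. Moreover:*

*(i) the updated $w$ is a probability vector;*

*(ii) $\rho(q-q')+q'(1-e^{-\ell})\le R(1-e^{-m})$;*

*(iii) for $c<s\le t$, the quantity $Z(s)=R-\sum_{a<s}w(a)$ is multiplied by at least $e^{m/\rho}$ if $b\le s$, and does not decrease if $b>s$.*

*Proof.* The first assertions follow from the definition of $m$.

(i) Since $R>1$ and $\rho<1$,
$$1-q'=(1-q)+(R-q)(e^{m/\rho}-1)\ge(1-q)e^{m/\rho}\ge(1-q)e^m.$$
The updated mass on $\{a<t\}$ is at most $q'+(1-q)e^m\le1$. Hence the new $w(t)$ is nonnegative.

(ii) We have $q-q'=(R-q')(1-e^{-m/\rho})$. Comparing derivatives in $m$ gives $\rho(1-e^{-m/\rho})\le1-e^{-m}$. Therefore $\rho(q-q')\le(R-q')(1-e^{-m})$. Now add the identity $q'(1-e^{-\ell})=q'(1-e^{-m})$.

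(iii) If $b\le s$, put $d=\sum_{b\le a<s}w(a)$. Then $Z(s)$ changes from $R-q-d$ to
$$(R-q)e^{m/\rho}-de^m\ge(R-q-d)e^{m/\rho}.$$
If $b>s$, each $w(a)$ with $a<s$ is multiplied by $k_b\le1$. ∎

**Lemma 2.** *For all $s>c$,*
$$\sum_{t\ge s}\ \sum_{b\le s}m_c(b,t)\le-\log(1-\rho).$$

*Proof.* At the start of day $s$, the vector $w$ is supported on $\{a<s\}$, so $Z(s)=R-1$. At all times $Z(s)\le R$. Apply Lemma 1(iii) to every update from day $s$ onward, and use (4). ∎

**Lemma 3.** *Condition on the history up to the start of a phase, and on that phase still running at the start of day $t$. Then the vintage has law $w^-$. The phase ends on day $t$ with probability $1-e^{-M}$, and the expected cost of day $t$ is at most $R(1-e^{-M})$.*

*Proof.* We use induction on $t$. The claim about the vintage is clear for $t=c+1$.

Let $w_b$ be the vector just before update $b$, let $w_{t+1}=w^+$ be the final vector, and put $M_b=\sum_{b'<b}m(b',t)$. Since $k_b>0$ forces $m(b,t)=\ell(b,t)$, we always have $k_b=e^{m(b,t)}k_be^{-\ell(b,t)}$. It follows that, for $a<t$,

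$$e^{-M_b}w_b(a)=w^-(a)\prod_{a<b'<b}k_{b'}e^{-\ell(b',t)}. \tag{5}$$

For $b=t+1$, this reads
$$e^{-M}w^+(a)=w^-(a)P(a)e^{-\mu(a,t)}.$$
The right side is the probability that the unit has vintage $a$ and is not renewed. Thus $r$ is the probability of a renewal, and
$$r=(1-e^{-M})+e^{-M}w^+(t).$$
By Lemma 1(i), the coin in step 3 has a valid probability. The phase ends with probability $1-e^{-M}$. With probability $e^{-M}w^+(t)$, the unit is renewed and the phase continues. Given that the phase continues, the vintage therefore has law $w^+$, which completes the induction.

It remains to bound the cost. For a unit of vintage $a$ and each $b=a+1,\ldots,t$, introduce a coin that says "replace" with probability $1-k_b$, and a shock that occurs with probability $1-e^{-\ell(b,t)}$. Take all of them independent. The policy pays $\rho$ if some coin says "replace", and otherwise pays $1$ if some shock occurs.

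Now inspect these items in the order coin $a+1$, shock $a+1$, coin $a+2$, and so on. Charge $\rho$ or $1$ according to whether the first adverse item is a coin or a shock. Because $\rho<1$, this charge is at least the true cost. Write $q_b,q_b'$ for the values of $q,q'$ in update $b$. By (5) and Lemma 1(ii), the expected charge is
$$\sum_be^{-M_b}\big\{\rho(q_b-q_b')+q_b'(1-e^{-\ell(b,t)})\big\}\le R\sum_be^{-M_b}\big(1-e^{-m(b,t)}\big)=R(1-e^{-M}).\qquad∎$$

By Lemma 3, the days $0=c_0<c_1<\cdots$ on which phases begin form a Markov chain, possibly terminating, with

$$\mathbb P(c_{j+1}>t\mid c_j=c)=\exp\Big\{-\sum_{u=c+1}^t\sum_bm_c(b,u)\Big\}. \tag{6}$$

Let $N_H=\#\{j\ge1:c_j\le H\}$. Summing the cost bound of Lemma 3 over days gives

$$J_H(\pi)\le R\,\mathbb EN_H. \tag{7}$$

**Lemma 4.** *Every policy $\pi'$, including one that knows the environment and $H$, satisfies $J_H(\pi')\ge\mathbb EN_H$.*

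*Proof.* Let $\xi(b,t)$, $1\le b\le t$, be independent standard exponential variables. Say that *shock $(b,t)$ occurs* if $\xi(b,t)<\ell(b,t)$. Realize stage (D2) by letting a unit of vintage $a$ fail on day $t$ exactly when some shock $(b,t)$ with $b>a$ occurs. This has the required probability $1-e^{-\mu(a,t)}$.

Let $\mathcal F_t$ be generated by the random seed of $\pi'$ and the variables $\xi(\cdot,u)$, $u\le t$. The event $A_s$ that $\pi'$ replaces preventively on day $s$ belongs to $\mathcal F_{s-1}$.

We build a copy of the chain (6) on this space. Let $c_{j+1}$ be the first day $t>c_j$ on which $\xi(b,t)<m_{c_j}(b,t)$ for some $b$, and let $B_j$ be the smallest such $b$. Then $B_j>c_j$. Since $m\le\ell$, the shock $(B_j,c_{j+1})$ occurs.

Suppose $c_{j+1}\le H$. Then $\pi'$ has a renewal on some day in $[B_j,c_{j+1}]$, since otherwise its unit would have vintage below $B_j$ and would fail at that shock. Let $F_j$ be the number of failures of $\pi'$ on days in $(c_j,c_{j+1}]\cap[1,H]$. We obtain

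$$\mathbf 1\{c_{j+1}\le H\}\le F_j+\sum_{s\le H}\mathbf 1_{A_s}\,\mathbf 1\{c_j<s\le c_{j+1}\}\,\mathbf 1\{c_{j+1}<\infty,\ B_j\le s\}. \tag{8}$$

The event $\{c_j<s\le c_{j+1}\}$ belongs to $\mathcal F_{s-1}$, and on it $c_j$ is known by day $s-1$. On this event, the last indicator in (8) can equal one only if $\xi(b,t)<m_{c_j}(b,t)$ for some $b\le s\le t$. These variables are independent of $\mathcal F_{s-1}$. By Lemma 2, the conditional probability is at most
$$1-\exp\Big\{-\sum_{t\ge s}\sum_{b\le s}m_{c_j}(b,t)\Big\}\le\rho.$$
Taking expectations in (8) and summing over $j$ gives
$$\mathbb EN_H\le\mathbb E\sum_jF_j+\rho\sum_{s\le H}\mathbb P(A_s)=J_H(\pi').\qquad∎$$

Theorem 1 follows from (7) and Lemma 4.

## Appendix B: Proof of Theorem 2

We work with total costs. Subtracting the common cost of (D3) can only increase the ratio, since the ratio is at least one.

*The environment.* Fix $n$ and small positive numbers $\delta_1,\ldots,\delta_n,\eta$, to be chosen below. Put
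$$p_i=1-e^{-\delta_i}<\rho,\qquad\theta_i=\frac{\rho-p_i}{\rho(1-p_i)}\in(0,1).$$
Let $K_i\ge1$ be independent, with $\mathbb P(K_i>k)=\theta_i^k$. *Season $i$* lasts $K_i+D$ days. Its wear is $f_t=\delta_i$ on the first day and $f_t=\eta$ on the other days. A *block* consists of seasons $1,\ldots,n$ in order, and we write $W$ for its length.

Concatenate independent blocks and take the stationary version of this regenerative sequence, which is ergodic. Set $g_t=\eta$. This is model (2) with $x(t)=\log f_t$, $\beta_0=0$, $\beta=1$, $\alpha_0=\log\eta$ and $\alpha=0$.

*Any policy with a $D$-day forecast pays at least $\rho$ per season.* Count only the first renewal during days $1,\ldots,K_i$ of season $i$. On day $k\le K_i$, the forecast lies inside the season. Given the operator's information, the event $K_i>k$ therefore has probability $\theta_i$. Until the first renewal, the latent hazard is at least $\delta_i$.

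Let $V\le\rho$ be the infimum of the expected remaining counted cost, over all policies and all histories reaching such a day with no renewal yet in the season. The operator either replaces or risks a failure, so
$$V\ge\min\{\rho,\ p_i+(1-p_i)\theta_iV\}.$$
Since $p_i+(1-p_i)\theta_i\rho=\rho$ and $(1-p_i)\theta_i<1$, this forces $V=\rho$.

At most one counted renewal from the seasons begun by day $H$ falls after day $H$. By the elementary renewal theorem, the lower limit of the expected cost per day is at least $n\rho/\mathbb EW$.

*A policy with foresight pays about $\rho/R$ per season.* Replace on the first day of season $i$ if $i=1$ or if $1-e^{-\delta_iK_i}>\rho$, and never otherwise. Use the shocks of Lemma 4.

The wear from the first day of season $i$ causes at most one failure in that season, and none if the unit was replaced on that day. Bound all other failures by the expected numbers of shocks and transient events. The expected cost of a block is then at most

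$$\rho+\sum_{i=2}^n\Big\{\mathbb E\min(\rho,1-e^{-\delta_iK_i})+D\delta_i+(\mathbb EK_i+D)\sum_{j<i}\delta_j\Big\}+\eta\,\mathbb E(W^2+W). \tag{9}$$

As $\delta_i\to0$, we have $1-\theta_i\sim\delta_i(1-\rho)/\rho$. Hence $\mathbb P(1-e^{-\delta_iK_i}>y)\to(1-y)^{1/\rho-1}$ for $0<y<1$, and
$$\mathbb E\min(\rho,1-e^{-\delta_iK_i})\to\int_0^\rho(1-y)^{1/\rho-1}\,dy=\frac\rho R.$$

Given $\varepsilon'>0$, choose $\delta_n,\delta_{n-1},\ldots,\delta_1,\eta$ in this order, each sufficiently small. Then each brace in (9) is at most $\rho/R+\varepsilon'$, and the last term is at most $\varepsilon'$. By the renewal–reward theorem, the lower limit of the ratio of expected costs is at least
$$\frac{n\rho}{\rho+(n-1)\rho/R+n\varepsilon'}.$$
This exceeds $R-\varepsilon$ for large $n$ and small $\varepsilon'$. ∎

## Appendix C: Proofs of Propositions 1 and 2

As in Appendix A, we may assume $g=0$ for the upper bounds. We run the rule under study and an arbitrary policy $\pi'$ on the same shocks. A *cycle* of the rule is the set of days after one of its renewals, up to and including the next renewal or day $H$.

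*Proof of Proposition 1.* Suppose that the rule that never replaces ends a cycle with a failure. Either $\pi'$ has already had a renewal in that cycle, or its unit is at least as old and fails at the same shock. In both cases $\pi'$ pays at least $\rho$ in the cycle. This gives the ratio $1/\rho$.

For the second claim, take $n$ stretches of $Q$ days, each with wear $\delta$ on its first day and none afterwards. Follow them by $L=\lceil n/\rho\rceil$ days with wear $2\delta$ each. Replacing on the first day of each stretch shows that $J_H^*\le n\rho+2\delta L^2$.

If $\gamma\le2\delta$, the threshold rule replaces on each of the last $L$ days and pays at least $\rho L\ge n$. If $\gamma>2\delta$, then with probability $(1-e^{-Q\delta})^n$ the unit fails in every stretch without reaching the threshold. The rule then pays at least $n$. Take $\delta$ small and then $Q$ large. ∎

*Proof of Proposition 2.* Condition on the history up to the start of a cycle with vintage $a$. Let $\sigma\le\infty$ be the day on which the rule plans to replace. Let $G$ be the event that some shock $(b,u)$ with $b>a$ and $u\le\min(\sigma,H)$ occurs, and put $\bar y=\mathbb P(G)$. Let $A$ be the event that $\pi'$ replaces preventively during the cycle.

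On $G\setminus A$, the policy $\pi'$ has a failure during the cycle. At its first preventive replacement in the cycle, no shock counted in $G$ has yet occurred, so the conditional probability of $G$ is at most $\bar y$. Hence $\mathbb P(G\cap A)\le\bar y\,\mathbb P(A)$. The expected cost of $\pi'$ in the cycle is therefore at least
$$\rho\,\mathbb P(A)+\bar y\{1-\mathbb P(A)\}\ge\min(\rho,\bar y).$$

The probability that the rule's own unit fails in the cycle is at most $1-(1-\rho)^\kappa\le\kappa\rho$. There are two cases.

- If $\sigma>H$, the rule pays $\bar y\le\kappa\rho$ in expectation, which is at most $\kappa\min(\rho,\bar y)$.
- If $\sigma\le H$, the rule pays at most $\rho+(1-\rho)\kappa\rho$ in expectation, while $\bar y\ge1-(1-\rho)^{1/\kappa}\ge\rho/\kappa$.

In both cases the ratio is at most $\kappa+\kappa^2(1-\rho)$. Summing over cycles proves the upper bound.

For the lower bound, take $g=0$, $f_1=\delta<\rho$ and $f_t=0$ for $t>1$. Let $k$ be the day on which a given deterministic policy first replaces if no failure has occurred.

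If $k=\infty$, its cost has lower limit at least $1$ as $H\to\infty$, while $J_H^*\le\rho$. Its ratio is then at least $1/\rho\ge2-\rho$.

Otherwise take $H=k$ and put $y=1-e^{-(k-1)\delta}$. The policy pays at least $\rho+(1-\rho)y$, while $J_H^*\le\min(\rho,y+\delta)$. The quotient of these bounds is smallest at $y=\rho-\delta$, where it is at least $2-\rho-\delta/\rho$. Let $\delta\to0$. ∎

## References

Aven, T. and Bergman, B. (1986). Optimal replacement times—a general set-up. *J. Appl. Probab.* **23** 432–442.

Banjevic, D., Jardine, A. K. S., Makis, V. and Ennis, M. (2001). A control-limit policy and software for condition-based maintenance optimization. *INFOR* **39** 32–50.

Barlow, R. and Hunter, L. (1960). Optimum preventive maintenance policies. *Oper. Res.* **8** 90–100.

Basiak, M., Bienkowski, M., Shin, Y. and Tatarczuk, A. (2026). Pure tail constraints for online problems. arXiv:2609.35337.

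Bhore, S., Pawłowski, M. and Umboh, S. W. (2026). Online TCP acknowledgment under general delays. arXiv:2604.13428.

Buchbinder, N., Jain, K. and Naor, J. (2007). Online primal-dual algorithms for maximizing ad-auctions revenue. In *Proc. ESA 2007* 253–264.

Dooly, D. R., Goldman, S. A. and Scott, S. D. (2001). On-line analysis of the TCP acknowledgment delay problem. *J. ACM* **48** 243–273.

El-Yaniv, R. and Karp, R. M. (1997). Nearly optimal competitive online replacement policies. *Math. Oper. Res.* **22** 814–839.

Harada, T., Kawase, Y. and Sumita, H. (2026). Simultaneous competitive and regret guarantees for TCP acknowledgment. arXiv:2610.13571.

Karlin, A. R., Kenyon, C. and Randall, D. (2003). Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* **36** 209–224.

Karlin, A. R., Manasse, M. S., McGeoch, L. A. and Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica* **11** 542–571.

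Krengel, U. and Sucheston, L. (1977). Semiamarts and finite values. *Bull. Amer. Math. Soc.* **83** 745–747.

Makis, V. and Jardine, A. K. S. (1991). Computation of optimal policies in replacement models. *IMA J. Manag. Math.* **3** 169–175.

Moghaddass, R. and Rudin, C. (2015). The latent state hazard model, with application to wind turbine reliability. *Ann. Appl. Stat.* **9** 1823–1863.

Moradi, P., Arts, J., Drent, M. and Drent, C. (2026). Risk or replace: Efficient asymptotics for data-driven maintenance. arXiv:2606.14706.

Seiden, S. S. (2000). A guessing game and randomized online algorithms. In *Proc. 32nd ACM STOC* 592–601.
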